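# On the absence of effective convergence rates for the proximal algorithm with semialgebraic data

Claude

*Autonomous unpublished manuscript*

**Abstract** Attouch and Bolte proved that bounded proximal sequences of semialgebraic functions converge at rates governed by Łojasiewicz exponents. We show that these estimates cannot in general be made effective, even on average. For any interval of step sizes we construct a nonsmooth weakly convex semialgebraic function on $\mathbb R^{12}$, with integer coefficients, all of whose proximal sequences converge finitely or geometrically. Yet, for a uniformly random initial point in the unit ball and independent uniformly random steps, the probability that the $k$-th iterate lies at distance at least one from its limit eventually exceeds every computable sequence decreasing to zero. The same holds for deterministic steps that stay in three prescribed subintervals and visit each infinitely often. For such steps the limit is undecidable, and so is the order of convergence in a convex variant. With constant steps, any one prescribed sequence decreasing to zero is eventually a lower bound for the analogous probability, for a suitable piecewise quadratic function on $\mathbb R^4$ with real coefficients.

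**Keywords** Proximal algorithm · Łojasiewicz inequality · semialgebraic functions · lower bounds · undecidability

**Mathematics Subject Classification (2020)** 90C26 · 90C60 · 65K10 · 03D35

## 1 Introduction

The proximal algorithm goes back to the work of Martinet [16] and Rockafellar [19] on convex problems. Attouch and Bolte [1] showed that the Łojasiewicz inequality can take the place of convexity. For arbitrary steps in an interval $(\lambda_-,\lambda_+)$, every bounded proximal sequence converges, and the convergence is finite, geometric or polynomial according to the exponent of the limit. This scheme of proof now covers many descent methods, see for instance [2, 12].

The polynomial orders in [1] are attained by the functions $|x|^p$, $p>2$. What might be improved is the constant in front of the rate. It depends on the time at which the sequence settles near its limit, and the proof says nothing about that time. For convex functions the difficulty disappears, and Bolte, Nguyen, Peypouquet and Suter [7] obtain explicit complexity bounds. A semialgebraic function has a finite description, and its critical values and Łojasiewicz inequalities are accessible by quantifier elimination. One might therefore hope for some computable bound in the nonconvex case too. One might at least hope for a rate from a random initial point, since few points should be delayed for long by a saddle. Our purpose is to show that both hopes fail.

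Several negative results are known. Du et al. [10] showed that randomly initialized gradient descent can need a time exponential in the dimension to escape saddle points. Hardness results in the sense of complexity theory appear in [9, 11]. Neumann [18] showed that iterations of computable firmly nonexpansive maps may have no computable rate. As explained in [13], such maps have no computable error bound, whereas our functions satisfy explicit Łojasiewicz inequalities. The work closest to ours is that of Cardona, Miranda and Peralta-Salas [8], who simulate a universal Turing machine by the gradient flow of an entire function on the plane. Their computations run along unbounded curves of infinite length, and their function is not semialgebraic. Here a whole computation has to fit into a sequence that converges geometrically.

The construction uses two freedoms left in [1]: the steps may vary, and the function may be a constrained maximum of polynomials [1, Example 1(b)]. Two coordinates detect the size of the last step. According to what they detect, nine much smaller coordinates either keep their direction or undergo an orthogonal projection, and each projection executes one instruction of a counter machine. A single strongly convex function produces this behaviour. A twelfth coordinate stays at zero until the machine halts. The piecewise linear encoding of machines is classical [4, 14], as is convex interpolation [20]. The use of three projections is suggested by Baillon, Combettes and Cominetti [3], who showed that cycles of three projections, unlike cycles of two, have no variational characterization.

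Our main result (Theorem 1) embeds the halting problem in the exact proximal algorithm, with steps varying in an arbitrarily short interval. It rules out computable constants and computable rates in probability (Corollary 1). Theorem 2 shows that, even for a convex function, one cannot decide whether the polynomial rate of [1] is attained. These results use nonconstant steps. For constant steps, a different, arithmetic example gives arbitrarily slow convergence in probability (Theorem 3).

## 2 The proximal algorithm as a counter machine

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\partial f$ for the limiting subdifferential and $i_C$ for the indicator function of $C$. A semialgebraic function is *defined over $\mathbb Q$* if its graph is described by polynomials with integer coefficients. By the Tarski–Seidenberg principle [5], a first-order description with rational coefficients suffices.

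Fix $0<\lambda_-<\lambda_+<+\infty$. For a proper lower semicontinuous $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the proximal algorithm is

$$x^{k+1}\in\operatorname{argmin}\Big\{f(x)+\frac1{2\lambda_k}|x-x^k|^2 : x\in\mathbb R^n\Big\},\qquad \lambda_k\in(\lambda_-,\lambda_+). \tag{1}$$

The assumptions of [1] are the following.

$(\mathcal H_1)$ $f$ is bounded below.

$(\mathcal H_2)$ $f$ is continuous relative to its domain.

$(\mathcal H_3)$ Each critical point $\hat x$ has a *Łojasiewicz exponent* $\theta\in[0,1)$: for some $c>0$, $|f(x)-f(\hat x)|^\theta\le c|x^*|$ for all $x$ near $\hat x$ and all $x^*\in\partial f(x)$, with $0^0=0$.

**Theorem A** ([1, Theorems 1 and 2]) *Under $(\mathcal H_1)$–$(\mathcal H_3)$, a bounded sequence satisfying (1) converges to a critical point $x^\infty$. Let $\theta$ be an exponent of $x^\infty$. The convergence is finite if $\theta=0$ and geometric if $0<\theta\le\frac12$. If $\theta>\frac12$, then $|x^k-x^\infty|=O(k^{-(1-\theta)/(2\theta-1)})$.*

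Fix three disjoint compact intervals $I_0<I_1<I_2$ of positive length in $(\lambda_-,\lambda_+)$.

**Definition 1** The steps are *admissible* if they all lie in $I_0\cup I_1\cup I_2$ and each $I_j$ contains $\lambda_k$ for infinitely many $k$. They are *random* if they are independent and uniformly distributed on $(\lambda_-,\lambda_+)$.

The order of the visits is arbitrary. Steps of period three with one value in each $I_j$ are admissible.

A *two-counter machine* has finitely many states $q\in\mathbb N$, among them the halting state $0$ and the initial state $1$. A configuration $(q,a,b)\in\mathbb N^3$ with $q\ge1$ has a successor $(q',a+a',b+b')$. The state $q'$ and the increments $a',b'\in\{-1,0,1\}$ depend only on $q$ and on which counters vanish. Minsky [17] proved that for every partial computable function $\chi$ there is a machine which, started at $(1,2^m,0)$, halts exactly when $\chi(m)$ is defined, and then holds $2^{\chi(m)}$ in its first counter.

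Fix a partial computable function $\psi$ from $\mathbb N$ to $\mathbb N$, and take the machine for $\chi(m)=\psi(m)+m+2$. Its running time $T(m)$ is infinite if $\psi(m)$ is undefined. Otherwise it is finite, and

$$T(m)\ge 2^m(2^{\psi(m)+2}-1)\ge\psi(m)+3. \tag{2}$$

### 2.2 Reading the step sizes

Choose rationals $b_1,b_2$ with $I_0<b_1<I_1<b_2<I_2$, and $\eta\in(0,1)$ such that both are at distance at least $2\eta$ from the three intervals. Let $\Lambda\ge\lambda_++3$ be an integer. For $c=(r,y)\in\mathbb R^2$ and $\delta>0$ put

$$H(c)=\frac{r^2}2+\frac{(y-r^2)^2}{2\delta},\qquad w=\frac{y-r^2}{\delta r^2}\quad(r>0).$$

Then $\nabla H(c)=(r-2r^3w,\ r^2w)$. With $\tau=r/r^+$, the equation $c=c^++\lambda\nabla H(c^+)$ becomes

$$\tau=1+\lambda-2\lambda r^2w^+/\tau^2,\qquad \tau^2(1+\delta w)=1+(\delta+\lambda)w^+ .$$

For $r=\delta=0$ this system has the unique solution $\tau=1+\lambda$, $w^+=2+\lambda$. Its Jacobian determinant in $(\tau,w^+)$ has absolute value $\lambda$ there. By the implicit function theorem and compactness, the solution extends to a $C^1$ function of $(r,\delta,\lambda,w)$ for small $r,\delta$ and all $(\lambda,w)\in[\lambda_-,\lambda_+]\times[1,\Lambda]$. We can thus fix rationals $\delta\in(0,1]$ and $\bar r\in(0,\eta]$ such that, for $0<r\le\bar r$,

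$$1+\frac{\lambda_-}2\le\frac r{r^+}\le\Lambda,\qquad |w^+-2-\lambda|\le\eta,\qquad \frac{\partial w^+}{\partial\lambda}\ge\frac12. \tag{3}$$

We shall decrease $\bar r$ finitely many times, keeping $\delta$ fixed.

By (3), the map $c\mapsto c^+$ preserves $S=\{c:0<r\le\bar r,\ 1\le w\le\Lambda\}$. Hence $c^0\in S$ and the steps determine a sequence $c^k=(r_k,y_k)$ in $S$. Define three *zones* in $S$ by

$$Z_0:\ w-2\le b_1-r,\qquad Z_1:\ b_1+r\le w-2\le b_2-r,\qquad Z_2:\ w-2\ge b_2+r.$$

Call the steps *good for $c^0$* if every $c^k$ with $k\ge1$ lies in a zone and each zone is visited infinitely often.

**Lemma 1** *If $\bar r$ is small enough, the following hold.*

*(i) For every $c^0\in S$, admissible steps are good, and random steps are good with probability at least $0.99$.*

*(ii) $H(c')-H(c)-\langle\nabla H(c),c'-c\rangle\ge\frac14|c-c'|^2$ for all $c,c'\in S$.*

*(iii) If $c,c'$ lie in different zones, then $|c-c'|\ge\frac\delta2\max(r,r')^3$.*

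*Proof* By (3) and $\bar r\le\eta$, the inclusion $\lambda_k\in I_j$ implies $c^{k+1}\in Z_j$. This settles the admissible case. It also shows that, almost surely, random steps lead to each zone infinitely often.

The point $c^{k+1}$ can miss the zones only if its coordinate $w$ is within $r_k$ of $2+b_1$ or $2+b_2$. Given the past, (3) confines $\lambda_k$ in that case to a set of measure at most $8r_k$. Since $r_k\le\bar r(1+\lambda_-/2)^{-k}$, the probability that this ever happens is at most $8\bar r(1+2/\lambda_-)/(\lambda_+-\lambda_-)$. This proves (i).

Item (ii) holds because $\nabla^2H(0)=\operatorname{diag}(1,1/\delta)$, so that $\nabla^2H\succeq\frac12 I$ on a disc containing $S$.

For (iii), suppose $r'\le r$. We have $|w-w'|\ge r$ and

$$\delta r^2(w-w')=(y-y')-(r^2-r'^2)(1+\delta w').$$

Hence $\delta r^3\le2|c-c'|$ as soon as $2\bar r(1+\Lambda)\le1$. □

### 2.3 Instructions as orthogonal projections

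To a configuration we attach the *cell*

$$\Gamma(q,a,b)=\{t(1,\alpha-2q,\beta):\ t>0,\ 2^a\alpha\in[\tfrac34,1],\ 2^b\beta\in[\tfrac34,1]\}\subset\mathbb R^3 .$$

A *piece* is one of the finitely many closed cones

$$P=\{t(1,\alpha-2q,\beta):\ t\ge0,\ \alpha\in J,\ \beta\in J'\},\qquad q\ge1,\quad J,J'\in\{[0,\tfrac12],[\tfrac34,1]\}.$$

Every nonhalting cell lies in exactly one piece, and the piece determines $(q',a',b')$. The invertible linear map

$$B_P:\ t(1,\alpha-2q,\beta)\mapsto t(1,\ 2^{-a'}\alpha-2q',\ 2^{-b'}\beta)$$

sends each cell in $P$ onto the cell of the successor configuration.

Let $M\ge1$ be an integer bounding all the norms $\|B_P\|$ and $\|B_P^{-1}\|$. Let $\ell(X)$ be the second coordinate of $X\in\mathbb R^3$. It is positive on halting cells and negative on the nonzero vectors of every piece. Distinct pieces meet only at the origin. By compactness there is thus a rational $\sigma\in(0,1]$ such that

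$$\ell(X)\le-\sigma|X|,\qquad |X-X'|\ge\sigma(|X|+|X'|)\qquad(X\in P,\ X'\in P',\ P\ne P'). \tag{4}$$

Set

$$L=5M,\qquad A=33L^2M^2/\sigma^2,\qquad \varepsilon=1/(6AM).$$

These numbers do not depend on $\bar r$, and they satisfy

$$2\varepsilon M\le1,\qquad 2\varepsilon^2M^2\le\frac\sigma2,\qquad \frac{L\varepsilon}{\sigma^2}\le\frac14,\qquad \frac{3LM}{\sigma^2}\le\frac A4,\qquad(2AM+L)\varepsilon\le\frac12. \tag{5}$$

The symmetric matrix $G_P=\frac12\big(I+(I-4\varepsilon^2B_P^TB_P)^{1/2}\big)$ has its spectrum in $[\frac12,1]$ and satisfies $G_P-G_P^2=\varepsilon^2B_P^TB_P$. In particular $\|I-G_P\|\le2\varepsilon^2M^2$.

Write $z=(z_0,z_1,z_2)\in(\mathbb R^3)^3$, with block indices taken modulo 3. Let $E_{i,P}X$ be the vector with blocks

$$z_i=G_PX,\qquad z_{i+1}=\varepsilon B_PX,\qquad z_{i+2}=0,$$

and let $V_{i,P}=E_{i,P}(\mathbb R^3)$. We have $\langle E_{i,P}X,E_{i,P}X'\rangle=\langle X,G_PX'\rangle$. This has two consequences. First, for $z=E_{i,P}X$,

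$$|X|/\sqrt2\le|z|\le|X|,\qquad |z_{i+1}|\le2\varepsilon M|z|. \tag{6}$$

Second, if $z$ is any vector with $z_i=X$ and $z_{i+1}=0$, then its orthogonal projection on $V_{i,P}$ is $\pi=E_{i,P}X$. The residual $e=z-\pi$ satisfies

$$|(e_i,e_{i+1})|=\langle X,(I-G_P)X\rangle^{1/2}\le2\varepsilon M|\pi|. \tag{7}$$

Thus a projection reads $X$ in one block, writes $\varepsilon B_PX$ in the next, and erases the third.

**Definition 2** A *$j$-triple* $(z,\omega,n)$ is given by a piece $P$, a pair $(i,\omega)\in\{(j,1),(j+1,A)\}$, a point $z\in E_{i,P}(P)$, and a vector $n\perp V_{i,P}$ such that

$$|(n_j,n_{j+1})|\le L\varepsilon|z|,\qquad |n_{j+2}|\le L|z|/\varepsilon .$$

**Lemma 2** *Any two $j$-triples satisfy*

$$\Delta:=\frac{\omega'}2|z'|^2-\frac\omega2|z|^2-\langle\omega z+n,z'-z\rangle\ \ge\ \frac18|z-z'|^2 .$$

*Proof* Write $z=E_{i,P}X$ and $z'=E_{i',P'}X'$. Since $n\perp z$,

$$\Delta=\frac\omega2|z|^2+\frac{\omega'}2|z'|^2-\omega\langle z,z'\rangle-\langle n,z'\rangle .$$

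If $i'=j$, then $z'_{j+2}=0$, so $|\langle n,z'\rangle|\le L\varepsilon|z||z'|$. If $i'=j+1$, then (6) gives $|\langle n,z'\rangle|\le(L\varepsilon+2LM)|z||z'|\le3LM|z||z'|$.

Suppose that $i=i'$, so that $\Delta=\frac\omega2|z-z'|^2-\langle n,z'\rangle$. If $P=P'$, the last term vanishes. If $P\neq P'$, then (4)–(6) give

$$|z-z'|\ge|G_PX-G_{P'}X'|\ge\frac\sigma2(|X|+|X'|)\ge\sigma(|z||z'|)^{1/2}.$$

The third and fourth inequalities in (5) then yield $\Delta\ge\frac\omega4|z-z'|^2$.

Suppose now that $i\ne i'$. Only block $j+1$ contributes to $\langle z,z'\rangle$, so $|\langle z,z'\rangle|\le2\varepsilon M|z||z'|$ by (6). If $i=j$, then

$$\Delta\ge\tfrac12|z|^2+\tfrac A2|z'|^2-4LM|z||z'|\ge\tfrac14|z|^2+(\tfrac A2-16L^2M^2)|z'|^2 .$$

If $i=j+1$, then

$$\Delta\ge\tfrac A2|z|^2+\tfrac12|z'|^2-(2AM+L)\varepsilon|z||z'| .$$

In both cases $\Delta\ge\frac14(|z|^2+|z'|^2)\ge\frac18|z-z'|^2$. □

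### 2.4 A strongly convex function

Fix a rational $\kappa\ge\max(1,\Lambda^4/\lambda_-)$. Let $K$ be the closure of the set of all $(u,v,g)$ of the form

$$u=(c,z)\in\mathbb R^{11},\qquad v=H(c)+\frac{\kappa\omega}2|z|^2,\qquad g=\big(\nabla H(c),\ \kappa(\omega z+n)\big), \tag{8}$$

where, for some $j$, $c\in Z_j$, $(z,\omega,n)$ is a $j$-triple, and $|z|\le r^4$. The set $K$ is compact and contains $(0,0,0)$. Define

$$F(\xi)=\max_{(u,v,g)\in K}\Big\{v+\langle g,\xi-u\rangle+\frac18|\xi-u|^2\Big\},\qquad\xi\in\mathbb R^{11}.$$

This function is finite, semialgebraic and defined over $\mathbb Q$, and $F-\frac18|\cdot|^2$ is convex.

**Lemma 3** *If $\bar r$ is small enough, then $F(u)=v$ and $g\in\partial F(u)$ for all $(u,v,g)\in K$. In particular $F(0)=0$ and $F\ge\frac18|\cdot|^2$.*

*Proof* It suffices to show that $v'-v-\langle g,u'-u\rangle\ge\frac18|u-u'|^2$ for any two elements of the form (8), because this inequality passes to the closure. By Lemma 1(ii), the left side is at least $\frac14|c-c'|^2+\kappa\Delta$, where $\Delta$ is the expression in Lemma 2. That lemma concludes the proof when $c,c'$ lie in the same zone.

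Otherwise put $R=\max(r,r')$. Then $\kappa|\Delta|+\frac18|z-z'|^2\le NR^8$ for a constant $N$ independent of $\bar r$. By Lemma 1(iii), $\frac18|c-c'|^2\ge\delta^2R^6/32$. It is therefore enough that $N\bar r^2\le\delta^2/32$. □

We now fix $\bar r$, requiring also that $|(c,z)|\le\frac14$ whenever $c\in S$ and $|z|\le r^4$.

**Lemma 4** *Let $c\in S$, $|z|\le r^4$ and $\lambda\in(\lambda_-,\lambda_+)$, and suppose that $c^+\in Z_j$. Let $(i,\omega)\in\{(j,1),(j+1,A)\}$, let $\pi$ be the projection of $z$ on some $V_{i,P}$, and let $e=z-\pi$. Assume that $\pi\in E_{i,P}(P)$ and*

$$(1+\omega)|(e_j,e_{j+1})|\le L\varepsilon|\pi|,\qquad(1+\omega)|e_{j+2}|\le L|\pi|/\varepsilon. \tag{9}$$

*Then the proximal step for $F$ with parameter $\lambda$ maps $(c,z)$ to $(c^+,z^+)$, where $z^+=\pi/(1+\lambda\kappa\omega)$. Moreover $|z^+|\le(r^+)^4$.*

*Proof* By (3), $|z^+|\le r^4/\Lambda^4\le(r^+)^4$. Put $n=e/(\lambda\kappa)$. Since $1+\lambda\kappa\omega\le\lambda\kappa(1+\omega)$, (9) shows that $(z^+,\omega,n)$ is a $j$-triple. Furthermore

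$$\lambda^{-1}(c-c^+,\ z-z^+)=\big(\nabla H(c^+),\ \kappa(\omega z^++n)\big).$$

By Lemma 3 this vector belongs to $\partial F(c^+,z^+)$. As $F$ is convex, this characterizes the proximal point. □

**Proposition 1** *There are balls $O_m\subset\{(c,z):c\in S,\ |z|\le r^4\}$, with rational centres and positive rational radii computable from $m$, having the following property. Let $u^0=(c^0,z^0)\in O_m$, let the steps be good for $c^0$, and let $(\tilde u^k)$ be the proximal sequence of $F$ from $u^0$, with last nine coordinates $z^k$. Set*

$$k_*=\inf\{k\ge1:\ \max_i\ell(z_i^k)>0\}.$$

*If $\psi(m)$ is undefined, then $k_*=\infty$ and $\tilde u^k\ne0$ for all $k$. Otherwise $\psi(m)+2\le k_*<\infty$.*

*Proof* Say that $z$ *encodes* a configuration $\gamma$ *in position $i$* if $z=E_{i,P}X$ with $X\in P$ and $B_PX\in\Gamma(\gamma)$. In that case $\ell(z_i)<0$ by (4) and (5), while $z_{i+2}=0$ and $z_{i+1}\in\Gamma(\gamma)$. Hence $\ell$ is positive on some block of $z$ if and only if $\gamma$ is halting.

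Suppose that $z$ encodes a nonhalting $\gamma$ in position $i$, that $|z|\le r^4$, and that $c^+\in Z_j$. There are two cases.

(a) If $i\in\{j,j+1\}$, Lemma 4 applies with $\pi=z$ and $e=0$. So $z^+$ is a positive multiple of $z$, and it still encodes $\gamma$ in position $i$.

(b) If $j=i+1$, then $X':=z_j=\varepsilon B_PX$ lies in $\Gamma(\gamma)$, hence in a piece $P'$, and $z_{j+1}=0$. The projection of $z$ on $V_{j,P'}$ is $\pi=E_{j,P'}X'$. By (7) and (6),

$$|(e_j,e_{j+1})|\le2\varepsilon M|\pi|,\qquad|e_{j+2}|=|G_PX|\le M|X'|/\varepsilon\le2M|\pi|/\varepsilon .$$

Since $L=5M$, (9) holds with $\omega=1$. So $z^+$ encodes the successor of $\gamma$ in position $j$.

We next choose the initial points. Let $a=2^m$, and let $\gamma_0,\gamma_1,\dots$ be the run starting from $\gamma_0=(1,a,0)$. By (2), $\gamma_1$ and $\gamma_2$ are nonhalting. Let $\hat c$ be the interior point of $S$ with $r=\bar r/2$ and $w=2$. Put

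$$t=\tfrac1{10}(\bar r/2)^4,\qquad\hat X=t\big(1,\ \tfrac78\,2^{-a}-2,\ \tfrac78\big),\qquad\hat z=E_{0,P}\hat X,$$

where $P\supset\Gamma(\gamma_0)$. Then $\hat z$ encodes $\gamma_1$, and $|\hat z|\le3t$.

The vectors $\hat X$ and $\varepsilon B_P\hat X$ lie in $\Gamma(\gamma_0)$ and $\Gamma(\gamma_1)$ respectively, at a distance from the boundary which is at least a fixed multiple of $2^{-a}$. For $z=\hat z$, the inequalities (9) used in (a) and (b) hold with a positive margin independent of $m$, because $|\pi|\ge\varepsilon t/\sqrt2$. By (6), the vector $X$ that parametrizes a projection is a $\sqrt2$-Lipschitz function of $z$.

There is therefore a rational $d>0$, independent of $m$, with the following property. Every $(c^0,z^0)$ within $d2^{-a}$ of $(\hat c,\hat z)$ satisfies $c^0\in S$ and $|z^0|\le r_0^4$. Whichever zone contains $c^1$, Lemma 4 applies to this point with the same subspace as for $\hat z$, and $z^1$ encodes $\gamma_1$ or $\gamma_2$. The coordinates of $\hat z$ are algebraic numbers computable from $m$, so we can compute a rational ball $O_m$ inside this neighbourhood.

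By (a) and (b), until a halting configuration is reached we have $\tilde u^k=(c^k,z^k)\neq0$, and $z^k$ encodes some $\gamma_l$ with $l\le k+1$. Each zone is visited infinitely often, so case (b) eventually occurs for every nonhalting configuration that is encoded. Thus $k_*$ is finite exactly when $T(m)$ is, and $k_*\ge T(m)-1$. We conclude by (2). □

## 3 Lower bounds

### 3.1 Two examples and their Łojasiewicz exponents

For $x=(u,s)=(c,z,s)\in\mathbb R^{12}$, consider the polytope

$$C=\{x:\ s\ge0,\quad s\ge\ell(z_i)\ \ (i=0,1,2),\quad|u|_\infty\le1-s\}.$$

Fix a rational $\rho\in(0,1/\lambda_+)$, as small as desired, and an integer $p\ge3$. Define

$$f(x)=F(u)-\frac\rho2s^2+i_C(x),\qquad f_p(x)=F(u)+\frac{s^p}p+i_C(x). \tag{10}$$

Both functions are semialgebraic, are defined over $\mathbb Q$, and satisfy $(\mathcal H_1)$ and $(\mathcal H_2)$. For both, the subproblems in (1) are strongly convex, so the iterates are unique. We put $\bar x=(0,1)$ and $Q=(1+\lambda_-/4)^{-1}$.

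**Lemma 5** *(i) The critical points of $f$ are the origin, which has exponent $\frac12$, and the global minimizer $\bar x$, which has exponent $0$.*

*(ii) The function $f_p$ is convex. Its only critical point is the origin, which has exponent $1-\frac1p$.*

*Proof* For $x\in C$ we have $\partial f(x)=\partial F(u)\times\{-\rho s\}+N_C(x)$, where $N_C$ is the normal cone. At a critical point, $u$ minimizes $F$ over the section $C_s=\{u:(u,s)\in C\}$. This section contains $0$, so $u=0$. If $0<s<1$, then $(0,s)$ is interior to $C$ and is not critical. The points $0$ and $\bar x$ are critical, and $\bar x$ minimizes $f$.

Near the origin, a subgradient has the form

$$x^*=\Big(g+\sum_i\mu_i\mathbf e_i,\ -\rho s-\mu-\sum_i\mu_i\Big),$$

where $g\in\partial F(u)$, $\mu,\mu_i\ge0$, and $\mathbf e_i$ is the unit vector representing $u\mapsto\ell(z_i)$. Hence $\rho s\le|x^*|$ and $|g|\le2|x^*|$. Strong convexity gives $F(u)\le\langle g,u\rangle-\frac18|u|^2\le2|g|^2$. Therefore $|f(x)|\le(8+\frac1{2\rho})|x^*|^2$.

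Now let $x\in C\setminus\{\bar x\}$ with $s\ge\frac12$, and let $x^*\in\partial f(x)$. The subgradient of $F$ and the normal vector both contribute nonnegative terms to $\langle x^*,x-\bar x\rangle$. So this product is at least $\rho s(1-s)$. Since $|x-\bar x|\le\sqrt{12}\,(1-s)$, we get

$$|x^*|\ge\rho/7. \tag{11}$$

This proves (i).

On $C$ we have $f_p(x)\ge\frac18|u|^2+\frac1ps^p\ge\alpha|x|^p$ for some $\alpha>0$. By convexity, $f_p(x)\le|x^*||x|\le|x^*|(f_p(x)/\alpha)^{1/p}$ for all $x^*\in\partial f_p(x)$. This proves (ii). □

**Lemma 6** *Let $x^k=(u^k,s_k)$ be a proximal sequence of $f$ or of $f_p$, and let $h(s)$ be $-\rho s^2/2$ or $s^p/p$ accordingly.*

*(i) We have $|u^{k+1}|\le Q|u^k|$. If $|u^k|\le\frac14$ and $s_{k+1}<\frac12$, then*

$$s_{k+1}+\lambda_kh'(s_{k+1})\ge s_k. \tag{12}$$

*(ii) Suppose that $s_0<0$ and that $u^0$ and the steps are as in Proposition 1. Then $x^k=(\tilde u^k,0)$ for $1\le k<k_*$, and $s_k>0$ for $k\ge k_*$.*

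*Proof* The point $u^{k+1}$ is the image of $u^k$ under the proximal map of $F+i_{C_{s_{k+1}}}$. This map fixes $0$, and it is $Q$-Lipschitz by strong convexity. This gives the first claim.

Under the assumptions of (12), the constraint $|u|_\infty\le1-s$ is inactive at $x^{k+1}$. The optimality conditions then provide $\mu,\mu_i\ge0$ with

$$s_{k+1}+\lambda_kh'(s_{k+1})=s_k+\lambda_k\Big(\mu+\sum_i\mu_i\Big),\qquad\frac{u^k-u^{k+1}}{\lambda_k}\in\partial F(u^{k+1})+\sum_i\mu_i\mathbf e_i. \tag{13}$$

This proves (i).

For (ii), note that $|u^k|$ and $|\tilde u^k|$ never exceed $\frac14$. Let $1\le k<k_*$ and argue by induction. Since $s_{k-1}\le0$ and $h'(0)=0$, the point $(\tilde u^k,0)$ solves the subproblem in which $C$ is replaced by $\{s\ge0\}$. It belongs to $C$, so it equals $x^k$.

Suppose that $k_*<\infty$ and $s_{k_*}=0$. Since $k_*\ge2$, we also have $s_{k_*-1}=0$. All the multipliers in (13) then vanish, and $u^{k_*}=\tilde u^{k_*}$. This violates one of the constraints $s\ge\ell(z_i)$. Hence $s_{k_*}>0$, and (12) shows that $s_k$ stays positive. □

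### 3.2 Main results

Let $U_m\subset O_m\times(-\frac12,0)$ be a ball with rational centre $\hat x_m$ and positive rational radius, both computable from $m$. It lies in the unit ball of $\mathbb R^{12}$.

**Theorem 1 (Halting result)** *Let $\psi$ be a partial computable function and let $f$ be given by (10). Then $f$ satisfies $(\mathcal H_1)$–$(\mathcal H_3)$. For every initial point and all steps in $(\lambda_-,\lambda_+)$, there is $c>0$ such that*

$$|x^k-x^\infty|\le c\,Q^k\qquad\text{for all }k. \tag{14}$$

*Let $x^0\in U_m$. The following hold for all admissible steps, and with probability at least $0.99$ for random steps.*

*(i) If $\psi(m)$ is undefined, then $x^k$ converges to the origin and never reaches it.*

*(ii) If $\psi(m)$ is defined, then $x^k$ reaches the minimizer $\bar x$ in finitely many steps and stays there, but $|x^k-\bar x|\ge1$ for all $k\le\psi(m)$.*

*Proof* Lemma 5 gives $(\mathcal H_3)$. By Theorem A, every sequence converges to $0$ or to $\bar x$. In the second case the subgradients $(x^{k-1}-x^k)/\lambda_{k-1}\in\partial f(x^k)$ tend to zero, so (11) forces $x^k=\bar x$ for large $k$.

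Since $h'\le0$ on $[0,1]$, Lemma 6(i) gives $s_{k+1}\ge\min(s_k,\frac12)$ as soon as $|u^k|\le\frac14$. If $s_k>0$ at such an index, the limit is therefore $\bar x$. So a sequence that converges to $0$ has $s_k=0$ for large $k$, and then $|x^k|\le Q^k|u^0|$. This proves (14).

When the steps are good, (i) and (ii) follow from these observations, Proposition 1 and Lemma 6(ii). Indeed $s_k\le0$ for $k<k_*$, and $s_{k_*}>0$ if $k_*$ is finite. Lemma 1(i) completes the proof. □

Let $(\varphi_n)$ be a standard enumeration of the partial computable functions. From now on we take $\psi(2^n3^i)=\varphi_n(i)$, with $\psi$ undefined elsewhere. The domain of $\psi$ is undecidable [15].

**Corollary 1 (No computable rate)** *For this $\psi$, the function $f$ has the following properties.*

*(i) Fix admissible steps. It is undecidable whether the sequence starting from a given $x^0\in\mathbb Q^{12}$ converges to the minimizer. No computable $N:\mathbb Q^{12}\to\mathbb N$ satisfies $|x^k-x^\infty|<1$ for all $x^0\in\mathbb Q^{12}$ and all $k\ge N(x^0)$. In particular, the constant in (14) has no computable upper bound in terms of $x^0$.*

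*(ii) Let $x^0$ be uniformly distributed in the unit ball. Let the steps be fixed and admissible, or random and independent of $x^0$. For every computable nonincreasing sequence of positive rationals $\nu_k\to0$,*

$$\mathbb E|x^k-x^\infty|\ \ge\ \mathbb P\big(|x^k-x^\infty|\ge1\big)\ \ge\ \nu_k\qquad\text{for all large }k .$$

*Proof* The sequence starting from $\hat x_m$ converges to $\bar x$ exactly when $\psi(m)$ is defined. This proves undecidability. Suppose that $N$ exists. Then $i\mapsto N(\hat x_{2^i3^i})$ equals $\varphi_n$ for some $n$. For $m=2^n3^n$ we get $\psi(m)=N(\hat x_m)$, contrary to Theorem 1(ii). A computable bound on $c$ would give such an $N$.

For (ii), let $\pi_i$ be half the smallest of the probabilities $\mathbb P(x^0\in U_{2^n3^i})$, $0\le n\le i$. This is a computable sequence of positive rationals. We can therefore compute integers $k_0<k_1<\cdots$ with $\nu_{k_i}\le\pi_i$. Choose $n$ such that $\varphi_n(i)=k_{i+1}$ for all $i$. Let $i\ge n$ and $k_i\le k\le k_{i+1}$. Theorem 1(ii) with $m=2^n3^i$, together with Fubini's theorem in the random case, gives

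$$\mathbb P\big(|x^k-x^\infty|\ge1\big)\ge\pi_i\ge\nu_{k_i}\ge\nu_k. \qquad\square$$

*Remark 1* By dominated convergence, $\mathbb E|x^k-x^\infty|\to0$. Thus every sequence converges geometrically, with the same explicit ratio, while the mean error decays more slowly than the reciprocal of every iterated logarithm and of the inverse Ackermann function. The only nonconvex term in $f$ is $-\rho s^2/2$.

For convex functions, effective upper bounds are available [7]. The true order of convergence can still be undecidable.

**Theorem 2 (Convex case)** *Let $f_p$ be given by (10), with exponent $\theta=1-\frac1p$ at its minimizer $0$, and let $x^0\in U_m$. The following hold for all admissible steps, and with probability at least $0.99$ for random steps.*

*(i) If $\psi(m)$ is undefined, then $|x^k|\le Q^k$ for all $k$.*

*(ii) If $\psi(m)$ is defined, there are $c_1,c_2>0$ such that, for large $k$,*

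$$c_1k^{-\frac{1-\theta}{2\theta-1}}\le|x^k|\le c_2k^{-\frac{1-\theta}{2\theta-1}}.$$

*Hence, for fixed admissible steps, it is undecidable whether the sequence starting from a given rational point converges geometrically.*

*Proof* By Lemma 1(i) we may assume that the steps are good. Item (i) follows from Proposition 1 and Lemma 6. In (ii) we have $\frac{1-\theta}{2\theta-1}=\frac1{p-2}$, and the upper bound is Theorem A.

By Lemma 6(ii), $0<s_k<\frac12$ for large $k$. Then (12) gives $s_k\le s_{k+1}(1+\lambda_+s_{k+1}^{p-2})$. Raise this to the power $2-p$ and use $(1+t)^{2-p}\ge1-(p-2)t$. We obtain

$$s_{k+1}^{2-p}\le s_k^{2-p}+(p-2)\lambda_+ .$$

So $s_k^{2-p}=O(k)$, which is the lower bound. □

### 3.3 Constant steps

The construction above is driven by the variations of the steps, and we do not prove undecidability for constant steps. However, if real coefficients are allowed, constant steps do not restore a rate in probability for the class of semialgebraic functions.

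**Theorem 3 (Arbitrarily slow convergence)** *Let $\lambda>0$ and let $\nu_k\to0$ be any nonincreasing positive sequence. There are a quadratic form $\Phi$ on $\mathbb R^4$ and a union $D$ of eight polytopes such that $\Phi+i_D$ satisfies $(\mathcal H_1)$–$(\mathcal H_3)$ and has the following property. For every large $k$, some box occupies at least a fraction $\nu_k$ of the cube $[-3,3]^4$, and from each point of this box the proximal sequence with constant step $\lambda$ is unique and satisfies $|x^k-x^\infty|\ge1$.*

*Proof* By scaling $\Phi$ we may assume $\lambda=1$. Put

$$\Phi(x)=-\tfrac14x_1^2+\tfrac12x_2^2-\tfrac13x_3^2-\tfrac14x_4^2,\qquad\Omega=[0,4]\times[0,1]\times[0,9]\times[0,2].$$

Let $t_i\in(i,i+\frac1{10})$, $i=1,2$, be parameters to be chosen. Let $D$ consist of the points of $\Omega$ that satisfy

$$(x_1\le1\ \text{ or }\ x_3\ge x_2)\quad\text{and}\quad(x_3\ge i+\tfrac12\ \text{ or }\ x_4\ge x_3-t_i)\ \text{ for }i=1,2 .$$

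The function $\Phi+i_D$ is semialgebraic and continuous on its compact domain, so it satisfies $(\mathcal H_3)$ by [6]. A proximal step from $x^k$ minimizes over $D$ the cost

$$\tfrac14(x_1-y_1)^2+(x_2-y_2)^2+\tfrac16(x_3-y_3)^2+\tfrac14(x_4-y_4)^2,\qquad y=(2x_1^k,\ \tfrac12x_2^k,\ 3x_3^k,\ 2x_4^k).$$

If the coordinatewise projection of $y$ on $\Omega$ lies in $D$, it is the unique minimizer. We call such a step *free*.

Let $a\ge2$ and $b\ge1$ be integers such that $\zeta=\frac{12}7\,3^b2^{-a}$ lies in $(t_i,i+\frac1{10})$ for some $i$. Put $d=\zeta-t_i$. Take $x^0$ in the box

$$W_a=[\tfrac32\,2^{-a},\ 2^{1-a}]\times[2,3]\times[-1,0]^2,$$

whose volume is $2^{-a-1}$. The first $a-1$ steps are free and give $x^k=(2^kx_1^0,\,2^{1-k},\,0,\,0)$.

At step $a$ we have $y_1\in[\frac32,2]$ and $y_2=2^{1-a}$. The option $x_1\le1$ costs at least $\frac1{16}$. The option $x_3\ge x_2$ has least cost $y_2^2/7\le\frac1{28}$, attained only at $x_1=y_1$, $x_2=x_3=\frac{12}72^{-a}$, $x_4=0$. This point lies in $D$, so it is $x^a$.

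The next $b-1$ steps are free, because $\zeta/3<1$. At step $a+b$ we have $y_3=\zeta$ and $y_4=0$. The option $x_3\ge i+\frac12$ costs at least $\frac16(\frac25)^2$. The option $x_4\ge x_3-t_i$ has least cost $d^2/10<10^{-3}$ in the last two coordinates, attained only at $x_3=t_i+\frac25d$, $x_4=\frac25d$. With the first two coordinates moving freely, this gives a point of $D$, which is therefore $x^{a+b}$.

From then on $y_3\ge3$ and all steps are free. The sequence converges to $(4,0,9,2)$, and $x_4^k\le2^kd$ for all $k$. Consequently

$$|x^k-x^\infty|\ge1\qquad\text{whenever }2^kd\le1. \tag{15}$$

It remains to choose $t_1$ and $t_2$. The numbers $\frac{12}73^b2^{-a}$ are dense in $(0,+\infty)$, because $\log3/\log2$ is irrational. Start with $J_1=(1,\frac{11}{10})$, $J_2=(2,\frac{21}{10})$ and $k_0=0$. For $j=1,2,\dots$ make the following choices in turn:

- a point $\zeta_j=\frac{12}73^{b_j}2^{-a_j}\in J_j$, with $a_j\ge2$ and $b_j\ge1$;
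- an integer $k_j>k_{j-1}$ with $\nu_{k_j}\le6^{-4}2^{-a_j-1}$;
- if $j\ge2$, a nonempty open interval $J_{j+1}$ whose closure lies in $J_{j-1}\cap(\zeta_{j-1}-2^{-k_j},\ \zeta_{j-1})$.

Let $t_1$ lie in all the intervals of odd index and $t_2$ in all those of even index. Then $0<\zeta_j-t_i<2^{-k_{j+1}}$ when $i\equiv j \pmod 2$. For $k_j\le k\le k_{j+1}$, (15) therefore applies throughout $W_{a_j}$. This box occupies a fraction at least $\nu_{k_j}\ge\nu_k$ of the cube. □

*Remark 2* All our examples are nonsmooth. We do not know whether Corollary 1 can hold for a coercive polynomial.
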